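\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Fs}{\mathcal F}
\newcommand{\Ss}{\mathcal S}
\newcommand{\fh}{\widehat f}
\newcommand{\risk}{\mathcal R_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\sgn}{sign}

\title{The Birg\'e--Massart Rate for Least Squares over H\"older Balls\\
Is Sharp Exactly When the Smoothness Is at Least One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical guarantee for least squares over a $\beta$-H\"older ball in dimension $d>2\beta$, due to Birg\'e and Massart, is a squared error of order $n^{-\beta/d}$. This is polynomially worse than the minimax rate $n^{-2\beta/(2\beta+d)}$. Their examples of such slow convergence use specially built classes, which leaves open whether the guarantee describes the estimator on the H\"older ball itself. We answer this question for all $\beta$ and all $d>2\beta$, with uniform design and Gaussian noise. For $\beta\ge1$, the worst-case risk is exactly of order $n^{-\beta/d}$. For $\beta<1$, it is polynomially smaller in every dimension. This gain does not make least squares optimal: for $\beta<1$ the risk is at least of order $n^{-\beta(2-\beta)/d}$, which exceeds the minimax rate whenever $d>4-2\beta$. The dichotomy comes from two forms of localization. Domain splitting shows that functions near a certain target cannot fit the noise, and a monotone mixture of low-pass operators shows that rough classes contain no such target.
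\end{abstract}

\section{Introduction}

Least squares over a H\"older ball is the standard example of empirical risk minimization over a large class. When the smoothness $\beta$ exceeds half the dimension $d$, it is minimax optimal. When $d>2\beta$ the entropy integral diverges, and the analysis of \citet{bm} gives a squared error of only $n^{-\beta/d}$. The same authors showed that such slow convergence can occur, but on classes designed for the purpose.

Entropy alone cannot decide whether it occurs on a given natural class. Least squares over bounded convex functions in high dimension is suboptimal on a polytope \citep{kggs} and near-optimal on a ball \citep{kdr}. For H\"older balls, the classes with which the question started, we know of no earlier answer. Our main result is that \emph{the Birg\'e--Massart rate is the true worst-case rate if and only if $\beta\ge1$}.

Our proofs have parallels with the localization principle that \citet{ms} developed for misspecified kernel methods. They control a linear estimator through the sup-norm behavior of an approximation operator, localized either in space or in frequency. Our estimator is nonlinear, but its constraint is a sup-norm condition on increments, and both devices have counterparts.
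\begin{itemize}
\item For $\beta\ge1$ we localize in space. We split the domain and use cellwise polynomial projections, whose Lebesgue constants are bounded. Near a suitable target, every member of the ball is almost polynomial along one axis on each small cell, and therefore correlates poorly with the noise. Least squares moves away from this target in order to fit the noise.
\item For $\beta<1$ we localize in scale. \citet{ms} use Abel summation to write a monotone filter as a positive mixture of low-pass operators. We choose such a mixture so that it turns the estimator into an admissible perturbation of itself, and this perturbation is smoother than the class.
\end{itemize}
A separate coupling argument gives the lower bound for $\beta<1$. Table~\ref{tab} lists the results, which are stated in Sections~\ref{sec:smooth} and~\ref{sec:rough}.

\begin{table}[ht]
\centering\small
\caption{Worst-case squared error of least squares. The minimax rate is $n^{-2\beta/(2\beta+d)}$.}\label{tab}
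\smallskip
\begin{tabular}{llll}
\toprule
Smoothness & Dimension & Prior guarantee & This work\\
\midrule
$\beta\ge1$ & $d>2\beta$ & $O(n^{-\beta/d})$ & $\Theta(n^{-\beta/d})$\\[3pt]
$\beta<1$ & $d\ge2$ & $O(n^{-\beta/d})$ &
$\Omega\big(n^{-\beta(2-\beta)/d}\big)$ and $O\big(n^{-\frac{2\beta(1+\beta)}{(1+3\beta)d}}\big)$\\[3pt]
$\beta<1/2$ & $d=1$ & $O(n^{-\beta})$ & $O(n^{-2\beta/(2\beta+1)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Definition}\label{sec:def}

Let $\Omega=[0,1]^d$, and write $\beta=k+\alpha$ with $k\ge0$ an integer and $\alpha\in(0,1]$. For $s\in(k,k+1]$ and $g\in C^k(\Omega)$, let
\[
[g]_s=\max_{|\nu|=k}\ \sup_{x\ne y}\frac{|\partial^\nu g(x)-\partial^\nu g(y)|}{|x-y|^{s-k}},
\qquad \Fs=\{g\in C^k(\Omega):[g]_\beta\le1\},
\]
where $|x-y|$ is the Euclidean distance.

\begin{ass}\label{ass}
We observe $Y_i=f(X_i)+\xi_i$ for $i\le n$, where $f\in\Fs$, the $X_i$ are uniform on $\Omega$, the $\xi_i$ are standard Gaussian, and all of these variables are independent.
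\end{ass}

This assumption is in force throughout. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $\ip{u}{v}=n^{-1}\sum_iu(X_i)v(X_i)$ with norm $\|\cdot\|_n$. The vectors $\xi$ and $Y$ are viewed as functions on the design points.

\begin{definition}[Least squares and its risk]
A least squares estimator is any measurable choice of $\fh\in\arg\min_{g\in\Fs}\|Y-g\|_n$. Its worst-case risk is
$\risk=\sup_{f\in\Fs}\E\|\fh-f\|_n^2$.
\end{definition}

The vectors $(g(X_i))_{i\le n}$, $g\in\Fs$, form the sum of a compact convex set and a subspace. The fitted values therefore exist and are unique, and $u=\fh-f$ satisfies
\begin{equation}\label{eq:basic}
\|u\|_n^2\le\ip{\xi}{u},\qquad\text{so that}\qquad\|u\|_n\le\|\xi\|_n .
\end{equation}

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\beta$ and $d$. The sample size is assumed to exceed such a constant. A length is \emph{dyadic} if it equals $2^{-j}$ for an integer $j\ge0$, and
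\[
\boxed{\ell=\text{the largest dyadic length not exceeding }n^{-1/d}.}
\]
The Birg\'e--Massart bound reads
\begin{equation}\label{eq:bm}
\risk\lesssim n^{-\beta/d}\asymp\ell^\beta\qquad(d>2\beta),
\end{equation}
while the minimax rate is $n^{-2\beta/(2\beta+d)}$ \citep{stone}. For completeness, Appendix~\ref{app:prelim} proves \eqref{eq:bm} and the following standard comparison.

\begin{lemma}\label{lem:norms}
There is an event $\mathcal E$, determined by the design, with $\mathbb P(\mathcal E^c)\le1/n$, on which every $u$ with $[u]_\beta\le2$ satisfies
\[
\|u\|^2\lesssim\|u\|_n^2+(\tfrac{\log n}{n})^{2\beta/d},\qquad
\|u\|_n^2\lesssim\|u\|^2+(\tfrac{\log n}{n})^{2\beta/d}.
\]
\end{lemma}

The additive term is negligible against all rates in this paper, and \eqref{eq:basic} gives $\E[\|\fh-f\|_n^2\mathbf 1_{\mathcal E^c}]\le1/n$. Our lower bounds on $\risk$ thus also hold for $\sup_f\E\|\fh-f\|^2$, and our upper bounds also hold for $\sup_f\E[\|\fh-f\|^2\mathbf 1_{\mathcal E}]$.

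\section{Smooth Classes}\label{sec:smooth}

We first show that \eqref{eq:bm} cannot be improved when $\beta\ge1$, whether or not $\beta$ is an integer.

\begin{theorem}\label{thm:smooth}
Let $\beta\ge1$ and $d>2\beta$. For every large $n$ there is $f\in\Fs$ such that, with probability at least $3/4$,
\[
\min\{\|\fh-f\|^2,\ \|\fh-f\|_n^2\}\ge c\,n^{-\beta/d}.
\]
In particular, $\risk\asymp n^{-\beta/d}$.
\end{theorem}

The proof is given in Appendix~\ref{app:smooth}. Least squares is thus polynomially suboptimal in the whole range $2\le2\beta<d$. The probability bound also holds for the version of the ball that requires, in addition, $|\partial^\nu g|\le1$ for all $|\nu|\le k$. Indeed, the proof uses only that $\fh$ lies in $\Fs$ and beats one competitor, and these derivatives of the target and of the competitor tend to zero.

\subsection{Domain splitting approach}

For dyadic $h$, let $P_h$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree at most $k$ on each dyadic interval of length $h$. On $\Omega$, define
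\[
\Pi_h=P_h\otimes\cdots\otimes P_h,\qquad Q_h=P_h\otimes\mathrm{Id}\otimes\cdots\otimes\mathrm{Id}.
\]
The first step shows that a function which is nearly polynomial along a \emph{single} axis already loses almost all of its correlation with the noise.

\begin{lemma}\label{lem:flat}
Let $d>2\beta$ and $\eta>0$. There are a power of two $K\ge1$ and a number $\kappa>0$ with the following property. For all large $n$ there is a random variable $M\ge0$ with $\E M\le\eta\ell^\beta$ such that $\ip{\xi}{u}\le M$ whenever
\[
[u]_\beta\le2,\qquad\|u\|\le1,\qquad\|u-Q_{K\ell}u\|\le\kappa\ell^\beta .
\]
Here $K$, $\kappa$ and the threshold on $n$ depend only on $\eta,\beta,d$.
\end{lemma}

We now build a target near which the last condition is forced. Fix a dyadic $H\le1/2$. Call $\varphi:\mathbb R\to\mathbb R$ \emph{antiperiodic} if $\varphi(t+2H)=-\varphi(t)$. For such $\varphi$, the function $I\varphi(t)=\frac12\int_{t-2H}^t\varphi$ is an antiperiodic antiderivative, and $\|I\varphi\|_\infty\le H\|\varphi\|_\infty$. Let $\tau$ be the antiperiodic triangle wave with $\tau(t)=t-H$ on $[0,2H]$, and put
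\begin{equation}\label{eq:target}
\psi(z)=2^{\alpha-1}\sgn(z)|z|^\alpha,\qquad f_H(x)=I^k(\psi\circ\tau)(x_1).
\end{equation}
This is a classical extremal function of approximation theory \citep{korn}. By concavity, $|\psi(z)-\psi(z')|\le|z-z'|^\alpha$. Since $\tau$ is $1$-Lipschitz, $f_H\in\Fs$, and $\|f_H\|_\infty\le H^\beta$. The useful property is that $\psi(z)-\psi(-z)=(2z)^\alpha$ for $z>0$, so almost every point belongs to a pair at which the constraint is tight.

The next two lemmas show that the distance one must travel from $f_H$ in order to fit the noise has order
\begin{equation}\label{eq:A}
A=\begin{cases}\ell^\alpha H^k&\text{if }\alpha<1,\\ H^\beta&\text{if }\alpha=1.\end{cases}
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $\delta\le1/4$ and $h$ be dyadic with $\ell\le h\le\delta H$. For every $g\in\Fs$, the difference $u=g-f_H$ satisfies
\[
\|u-Q_hu\|^2\le h^{2\beta}\Big(C\delta+C_\delta\frac{\|u\|}{A}+C_\delta\,(h/H)^{1-\alpha}\mathbf 1_{\{\alpha<1\}}\Big),
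\]
where $C_\delta$ depends only on $\delta,\beta,d$.
\end{lemma}

\begin{lemma}\label{lem:comp}
Let $d>2\beta$. There are constants $c_0,C_0>0$ such that, for every dyadic $H\in[\ell,1/2]$, some random $g\in\Fs$ satisfies $\|g-f_H\|_\infty\le C_0A$ and
\[
\ip{\xi}{g-f_H}\ge c_0\ell^\beta\quad\text{with probability }1-o(1),\text{ uniformly in }H.
\]
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:smooth}. Leaving the target gains about $\ell^\beta$ in the objective and costs about $A^2$, so we tune $H$ to make $A^2$ a small multiple of $\ell^\beta$. This is possible exactly when $\beta\ge1$. For $\beta<1$ we have $k=0$, and $A=\ell^\beta$ whatever the value of $H$.

\section{Rough Classes}\label{sec:rough}

For $\beta<1$, no target at all produces the rate \eqref{eq:bm}.

\begin{theorem}\label{thm:upper}
Let $0<\beta<1$. Then
\[
\risk\lesssim n^{-\frac{2\beta(1+\beta)}{(1+3\beta)d}}\quad\text{for }d\ge2,
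\qquad\risk\lesssim n^{-\frac{2\beta}{2\beta+1}}\quad\text{for }d=1.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:rough}. As $\beta\to0$, the exponent approaches twice the one in \eqref{eq:bm}. Together, the two theorems answer the question of the introduction.

\begin{corollary}
Let $d>2\beta$. If $\beta\ge1$, then $\risk\asymp n^{-\beta/d}$. If $\beta<1$, then $\risk\lesssim n^{-\beta/d-c}$ for some $c>0$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:smooth}. For the second, use Theorem~\ref{thm:upper}. When $d\ge2$ we have $2(1+\beta)>1+3\beta$. When $d=1$ we have $\beta<1/2$, and so $2\beta/(2\beta+1)>\beta$.
\end{proof}

\subsection{Bounding the risk with a monotone filter}

Put $\theta=(1-\beta)/2$ and $s=\beta+\theta=(1+\beta)/2$. For $g\in\Fs$ and $D,H>0$, define
\begin{equation}\label{eq:filter}
T_Dg(x)=\min_{y\in\Omega}\big\{g(y)+\beta D^{\beta-1}|x-y|\big\},\qquad
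\mathsf M_Hg=\theta H^{-\theta}\int_0^HD^{\theta-1}\,T_Dg\,dD .
\end{equation}
The Lipschitz envelope $T_D$ is a low-pass operator at scale $D$. If it were replaced by Fourier truncation at frequency $1/D$, then \eqref{eq:filter} would be the Abel representation of the monotone multiplier $\min\{1,(H|\omega|)^{-\theta}\}$. We use envelopes because their sup-norm errors have explicit constants.

\begin{lemma}\label{lem:filter}
Let $g\in\Fs$, $v=\mathsf M_Hg$ and $c_\beta=\beta(1-\beta)/s\in(0,1)$. Then $\|v-g\|_\infty\le H^\beta$ and $[v]_s\le3H^{-\theta}$. Moreover, if $\rho=|x-y|$ and $g(x)-g(y)=\rho^\beta$, then
\[
v(x)-v(y)\ge m(\rho):=\begin{cases}c_\beta H^{-\theta}\rho^s&\text{if }\rho\le H,\\ \rho^\beta-(1-c_\beta)H^\beta&\text{if }\rho>H.\end{cases}
\]
\end{lemma}

The proof is given in Appendix~\ref{app:rough}. The last inequality says that subtracting a small multiple of $\mathsf M_H\fh$ loosens every tight constraint of $\fh$. We may therefore test the optimality of $\fh$ against a function of smoothness $s>\beta$, whose correlation with the noise is governed by $\ell^s$ in place of $\ell^\beta$ when $d\ge2$.

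\begin{quote}
\textbf{Question.} Could a better choice of perturbation show that least squares is minimax optimal for $\beta<1$ in every dimension?
\end{quote}

The answer is negative, even for targets well inside the ball.

\begin{theorem}\label{thm:lower}
Let $0<\beta<1$ and $d\ge2$. Then
\[
\sup_{[f]_\beta\le1/2}\E\|\fh-f\|_n^2\gtrsim n^{-\beta(2-\beta)/d}.
\]
This is polynomially larger than the minimax rate when $d>4-2\beta$, and in particular for all $d\ge4$.
\end{theorem}

The proof is given in Appendix~\ref{app:rough}. A sample with a weak oscillating signal can be obtained from a sample with no signal by moving the design points slightly and keeping the labels. The optimal value of the least squares problem reacts to these moves only at second order, which is too little for an estimator that recovers the signal.

\section{Conclusions}

We determined when the Birg\'e--Massart bound describes least squares over a H\"older ball. It is exact for every $\beta\ge1$ and $d>2\beta$, and it is loose by a power of $n$ for every $\beta<1$. The estimator is polynomially suboptimal whenever $\beta\ge1$ and $d>2\beta$, and whenever $\beta<1$ and $d>4-2\beta$.

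Some finer questions remain. For $\beta<1$ and $d\ge2$ our two exponents do not match. In particular, we do not decide whether least squares is minimax optimal for $d=2$, or for $d=3$ with $\beta\le1/2$. Also, the target \eqref{eq:target} lies on the boundary of the ball, and Theorem~\ref{thm:smooth} makes no claim about targets in a strictly smaller ball.

\appendix

\section{Related Work}

\paragraph{Least squares over large classes}
The bound \eqref{eq:bm} and the first suboptimal examples are due to \citet{bm}. Later work gave natural classes on both sides. Empirical risk minimization can be optimal despite a divergent entropy integral \citep{kdr,han}, and it is suboptimal for support functions \citep{krg} and for several classes of convex functions \citep{kggs}. The last two papers are the closest to Theorem~\ref{thm:smooth}. We take from them, and from the variational description of the error by \citet{chat}, the plan of comparing the attainable noise correlation at two distances from a well-chosen target. What is specific to H\"older balls is the rigidity in Lemma~\ref{lem:rigid} and its use through Lemma~\ref{lem:flat}. \citet{kpr} showed that, under mild assumptions, suboptimality of least squares must come from its bias. The proof of Theorem~\ref{thm:lower} exhibits such a bias.

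\paragraph{Local perturbations}
\citet{sz} obtained optimal local rates for univariate Lipschitz least squares by perturbing the estimator inside the class. A recent preprint \citep{sup} gives sup-norm bounds for Lipschitz least squares in all dimensions and reports a transition in optimality. We therefore claim no priority for the qualitative failure of least squares at $\beta=1$. Our results concern the squared loss and every $\beta$. The perturbation behind Theorem~\ref{thm:upper} is localized in scale, and its form is suggested by the Abel summation argument of \citet{ms}.

\paragraph{Transport duality and couplings}
For $\beta<1$, the dual of least squares is a transport problem with a strictly concave cost. That such a cost forbids relaying mass through intermediate points is classical \citep{gm}. Absorbing a weak signal into a change of the random environment is in the spirit of the statistical tilt symmetry of disordered systems \citep{tilt}. We use no result from that literature.

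\section{Proofs of Section~\ref{sec:def}}\label{app:prelim}

Let $\Ss_h$ be the range of $\Pi_h$, so $\dim\Ss_h\asymp h^{-d}$. The ranges of the $P_h$ are nested, so all the operators $\Pi_h$ and $Q_{h'}$ commute. By scaling, $P_h$ is bounded on $L^1$ and on $L^\infty$ of each cell, with a constant depending only on $k$. Comparison with a Taylor polynomial then gives
\begin{equation}\label{eq:approx}
\|u-\Pi_hu\|_\infty+\|u-Q_hu\|_\infty\lesssim[u]_s\,h^s\qquad(k<s\le k+1).
\end{equation}
For a finite-dimensional space $\Ss$ of bounded functions, let
$N(\Ss)=\sup\{\ip{\xi}{v}:v\in\Ss,\ \|v\|\le1\}$.
Expanding in an orthonormal basis gives
\begin{equation}\label{eq:N}
\E N(\Ss)^2=\dim(\Ss)/n .
\end{equation}

\begin{lemma}\label{lem:chain}
Let $s\in(k,k+1]$ with $s\ne d/2$, and let $H\ge\ell$ be dyadic. There are random variables $Z,W\ge0$ such that $\ip{\xi}{u}\le Z\|u\|_n+W[u]_s$ for all $u$ with $[u]_s<\infty$, and
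\[
\E Z^2\lesssim\frac1{nH^d},\qquad
\E W\lesssim\begin{cases}\ell^s&\text{if }s<d/2,\\ n^{-1/2}H^{s-d/2}&\text{if }s>d/2.\end{cases}
\]
The constants may also depend on $s$.
\end{lemma}
\begin{proof}
Let $Z=\sup\{\ip{\xi}{v}:v\in\Ss_H,\ \|v\|_n\le1\}$. Given the design, $nZ^2$ is chi-squared with at most $\dim\Ss_H$ degrees of freedom. For dyadic $h\le H$, write
\[
u=\Pi_Hu+\sum_{h\le t<H}(\Pi_t-\Pi_{2t})u+(u-\Pi_hu),
\]
where the sum runs over dyadic $t$. By \eqref{eq:approx},
\[
\ip{\xi}{u}\le Z\|u\|_n+C[u]_s\Big(ZH^s+\sum_{h\le t<H}t^sN(\Ss_t)+h^s\|\xi\|_n\Big).
\]
By \eqref{eq:N}, $t^s\,\E N(\Ss_t)\lesssim n^{-1/2}t^{s-d/2}$. Take $h=\ell$ if $s<d/2$, and let $h\to0$ if $s>d/2$. In both cases the sum is geometric.
\end{proof}

With $s=\beta<d/2$ and $H=1$, this lemma and \eqref{eq:basic} give $\|\fh-f\|_n^2\le Z^2+4W$, which proves \eqref{eq:bm}. They also give
\begin{equation}\label{eq:null}
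\E\max_{g\in\Fs}\Big(\ip{\xi}{g}-\tfrac12\|g\|_n^2\Big)\le\tfrac12\E Z^2+\E W\lesssim\ell^\beta\qquad(d>2\beta).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
We use the matrix Chernoff inequality \citep[Theorem~1.1]{tropp} in the following form. If i.i.d.\ positive semidefinite $p\times p$ matrices have identity mean and norm at most $B$, then the average of $n$ of them has spectrum in $[1/2,3/2]$, except with probability $2pe^{-n/(10B)}$.

Take a dyadic $h$ with $h^d\asymp\log n/n$ and $h^d\ge C'\log n/n$, for a large constant $C'$. Choose an orthonormal basis of $\Ss_h$ whose members are each supported on one cell, and let $\phi(x)$ be the vector of its values. Then $|\phi(x)|^2\lesssim h^{-d}$. Applying the inequality to $\phi(X_i)\phi(X_i)^\top$ shows that, with probability at least $1-1/n$, we have $\|v\|_n\asymp\|v\|$ for all $v\in\Ss_h$. Take $v=\Pi_hu$ and use \eqref{eq:approx}.
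\end{proof}

\section{Proofs of Section~\ref{sec:smooth}}\label{app:smooth}

\subsection{Preliminary results}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $1\le\Lambda\le K$ be powers of two, and let $n$ be so large that $K\ell\le1$. Put $Q=Q_{K\ell}$ and $v=(\Pi_{\ell/\Lambda}-\Pi_{\Lambda\ell})u$. Then
\[
u=\Pi_1u+\sum_{\Lambda\ell\le t<1}(\Pi_t-\Pi_{2t})u+Qv+(v-Qv)+(u-\Pi_{\ell/\Lambda}u).
\]
We bound the correlation of each of the five terms with $\xi$ by a nonnegative random variable that does not depend on $u$. The expectations follow from \eqref{eq:approx}, \eqref{eq:N} and $n\ell^d\asymp1$.
\begin{itemize}
\item[(T1)] Since $\|\Pi_1u\|\le1$, the bound is $N(\Ss_1)$. Its expectation is $O(n^{-1/2})=o(\ell^\beta)$.
\item[(T2)] The bound is $C\sum_{t\ge\Lambda\ell}t^\beta N(\Ss_t)$, with expectation $O(\Lambda^{\beta-d/2}\ell^\beta)$.
\item[(T3)] We have $\|Qv\|\le\|v\|\lesssim(\Lambda\ell)^\beta$. The function $Qv$ lies in $Q\Ss_{\ell/\Lambda}$, whose dimension is of order $(K\ell)^{-1}(\Lambda/\ell)^{d-1}$. The expectation is $O(\Lambda^{\beta+(d-1)/2}K^{-1/2}\ell^\beta)$.
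\item[(T4)] By commutation, $v-Qv=(\Pi_{\ell/\Lambda}-\Pi_{\Lambda\ell})(u-Qu)$. This lies in $\Ss_{\ell/\Lambda}$ and has norm at most $\kappa\ell^\beta$. The expectation is $O(\kappa\Lambda^{d/2}\ell^\beta)$.
\item[(T5)] The bound is $C(\ell/\Lambda)^\beta\|\xi\|_n$, with expectation $O(\Lambda^{-\beta}\ell^\beta)$.
\end{itemize}
Let $M$ be the sum of the five bounds. Choose $\Lambda$ large, then $K$ large and $\kappa$ small, and finally $n$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Fix $x_2,\dots,x_d$ and a block $x_1\in[2jH,2(j+1)H]$, with coordinate $z=x_1-(2j+1)H\in[-H,H]$. On this segment, $(-1)^j\partial_1^kf_H=\psi(z)$. Put
\[
G=(-1)^j\partial_1^kg,\qquad w=G-\psi=(-1)^j\partial_1^ku .
\]
Call a dyadic interval $J$ of length $h$ \emph{good} if it lies in $\{\delta H\le|z|\le(1-\delta)H\}$. Since $h$ divides $\delta H$, the other intervals make up a fraction $2\delta$ of the block. On those we use $|u-Q_hu|\lesssim h^\beta$, from \eqref{eq:approx}. On a good interval, the $L^1$ bound on $P_h$ and Taylor's formula give
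\begin{equation}\label{eq:cell}
\int_J|u-Q_hu|\lesssim\inf_{\deg p\le k}\int_J|u-p|\lesssim h^k\inf_{c\in\mathbb R}\int_J|w-c| .
\end{equation}

\emph{Case $\alpha=1$.} Here $\psi(z)=z$ and $G$ is $1$-Lipschitz, so $w'\le0$ almost everywhere. The right side of \eqref{eq:cell} is at most $h^\beta\int_J(-w')$. Take a nonnegative $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-1+\delta,1-\delta]$. Integrating by parts $k+1=\beta$ times,
\[
\sum_{J\text{ good}}\int_J(-w')\le-\int_{-H}^H\chi(z/H)\,w'(z)\,dz\le C_\delta H^{-\beta}\int_{-H}^H|u| .
\]
Summing over blocks and integrating over $x_2,\dots,x_d$ gives
\[
\|u-Q_hu\|_{L^1}\le h^\beta\big(C\delta+C_\delta\|u\|_{L^1}/A\big).
\]

\emph{Case $\alpha<1$.} For $z\in[0,H]$, the slack of $G$ at the pair $(z,-z)$ is
\[
\sigma(z)=(2z)^\alpha-G(z)+G(-z)=w(-z)-w(z)\ge0 .
\]
Take an odd $\chi\in C_c^\infty(-1,1)$ that is nonnegative on $[0,1]$ and equals $1$ on $[\delta,1-\delta]$. Integrating by parts $k$ times,
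\begin{equation}\label{eq:slack}
\int_{\delta H}^{(1-\delta)H}\sigma\le\int_0^H\chi(z/H)\sigma(z)\,dz=-\int_{-H}^H\chi(z/H)w(z)\,dz\le C_\delta H^{-k}\int_{-H}^H|u| .
\end{equation}
Let $z,z'\in[\delta H,H]$ with $|z-z'|\le h$. The H\"older constraint at the pairs $(z',-z)$ and $(z,-z')$ gives
\[
\max\{G(z')-G(z),\ G(-z)-G(-z')\}\le(z+z')^\alpha-(2z)^\alpha+\sigma(z)\le\sigma(z)+C_\delta hH^{\alpha-1}.
\]
The same holds with $z$ and $z'$ exchanged, and $|\psi(z)-\psi(z')|\le C_\delta hH^{\alpha-1}$. Hence any two points $t,t'$ of a good interval $J$ satisfy
\[
|w(t)-w(t')|\le\sigma(|t|)+\sigma(|t'|)+C_\delta hH^{\alpha-1}.
\]
Choosing for $c$ the mean of $w$ on $J$, we get
\[
\int_J|w-c|\le2\int_J\sigma(|t|)\,dt+C_\delta h^2H^{\alpha-1}.
\]
Insert this in \eqref{eq:cell}, sum using \eqref{eq:slack}, and integrate over $x_2,\dots,x_d$:
\[
\|u-Q_hu\|_{L^1}\le C\delta h^\beta+C_\delta h^kH^{-k}\|u\|_{L^1}+C_\delta h^\beta(h/H)^{1-\alpha}.
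\]
Since $\ell\le h$, we have $h^kH^{-k}=h^k\ell^\alpha/A\le h^\beta/A$.

In both cases, we finish by using $\|u\|_{L^1}\le\|u\|$ and $\|u-Q_hu\|^2\lesssim h^\beta\|u-Q_hu\|_{L^1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
We first find a deterministic $\widetilde f$ and a constant $c_*>0$ such that $\|\widetilde f-f_H\|_\infty\le A$ and, for all $|\nu|=k$,
\begin{equation}\label{eq:room}
|\partial^\nu\widetilde f(x)-\partial^\nu\widetilde f(y)|\le|x-y|^\alpha-c_*\min\{|x-y|,\ell\}^\alpha .
\end{equation}
If $\alpha=1$, take $\widetilde f=0$ and $c_*=1$. If $\alpha<1$, take
\[
\widetilde\psi=\sgn(\psi)\,(|\psi|-\ell^\alpha/2)_+,\qquad\widetilde f(x)=I^k(\widetilde\psi\circ\tau)(x_1).
\]
The function $\widetilde\psi$ is odd and within $\ell^\alpha$ of $\psi$, so $\|\widetilde f-f_H\|_\infty\le\ell^\alpha H^k=A$.

To check \eqref{eq:room}, let $\rho=|z-z'|$. If $\widetilde\psi(z)\widetilde\psi(z')<0$, then $|\widetilde\psi(z)-\widetilde\psi(z')|\le\rho^\alpha-\ell^\alpha$. Otherwise, either $z$ and $z'$ have the same sign, or they have opposite signs and one of the two values vanishes. In both of these cases the difference is at most $2^{\alpha-1}\rho^\alpha$. The bound $\max\{\rho^\alpha-\ell^\alpha,2^{\alpha-1}\rho^\alpha\}$ increases with $\rho$, so it is preserved under composition with the $1$-Lipschitz map $x\mapsto\tau(x_1)$. This gives \eqref{eq:room} with $c_*=1-2^{\alpha-1}$.

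Next, fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$, and let $\varphi_B$ be its rescaling to the dyadic cube $B$ of side $\ell$. Put
\[
S_B=\sum_i\xi_i\varphi_B(X_i),\qquad w=c\,\ell^\beta\sum_B\sgn(S_B)\varphi_B .
\]
For $|\nu|=k$ we have $|\partial^\nu w|\lesssim c\ell^\alpha$ and $|\nabla\partial^\nu w|\lesssim c\ell^{\alpha-1}$. If $c$ is small enough, \eqref{eq:room} therefore gives $g=\widetilde f+w\in\Fs$. Also $\|g-f_H\|_\infty\lesssim A+\ell^\beta\le2A$.

Finally, $\ip{\xi}{w}=c\,\ell^\beta n^{-1}\sum_B|S_B|$. There are at least $n$ cubes. With probability bounded below, a given cube contains a design point at which $|\varphi_B|\ge\|\varphi\|_\infty/2$. As $S_B$ is Gaussian given the design, $\E|S_B|\gtrsim1$, and so $\E\ip{\xi}{w}\gtrsim\ell^\beta$.

Replacing $(X_i,\xi_i)$ by an independent copy $(X_i',\xi_i')$ changes $\ip{\xi}{w}$ by at most $C\ell^\beta(|\xi_i|+|\xi_i'|)/n$. By the Efron--Stein inequality, its variance is $O(\ell^{2\beta}/n)$. The remaining term $\ip{\xi}{\widetilde f-f_H}$ is centered, with variance at most $1/n=o(\ell^{2\beta})$. Chebyshev's inequality completes the proof.
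\end{proof}

\subsection{Risk bound}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Since $\beta\ge1$, the quantity $A$ in \eqref{eq:A} is proportional to a positive power of $H$. Choose the largest dyadic $H$ with $C_0^2A^2\le c_0\ell^\beta$. Then
\[
A^2\asymp\ell^\beta,\qquad H\asymp\ell^{1/2}\ \text{ if }\alpha=1,\qquad H\asymp\ell^{(k-\alpha)/(2k)}\ \text{ if }\alpha<1 .
\]
In both cases $H\to0$ and $H/\ell\to\infty$.

Let $f=f_H$ and $u=\fh-f$. The estimator maximizes $\ip{\xi}{g-f}-\frac12\|g-f\|_n^2$ over $g\in\Fs$. Comparing it with the function of Lemma~\ref{lem:comp} gives, with probability $1-o(1)$,
\begin{equation}\label{eq:gain}
\ip{\xi}{u}\ge c_0\ell^\beta-\tfrac12C_0^2A^2\ge\tfrac12c_0\ell^\beta .
\end{equation}
Apply Lemma~\ref{lem:flat} with $\eta=c_0/16$ to obtain $K$, $\kappa$ and $M$. By Markov's inequality, $M<c_0\ell^\beta/2$ with probability at least $7/8$.

Now apply Lemma~\ref{lem:rigid} with $h=K\ell$. Choose $\delta$ so that $C\delta K^{2\beta}\le\kappa^2/3$, and then $\gamma\in(0,1)$ so that $C_\delta\gamma K^{2\beta}\le\kappa^2/3$. For large $n$ we have $h\le\delta H$, and the third term in that lemma contributes at most $\kappa^2\ell^{2\beta}/3$. Thus $\|u\|\le\gamma A$ implies $\|u-Q_{K\ell}u\|\le\kappa\ell^\beta$, and hence $\ip{\xi}{u}\le M$.

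This is incompatible with \eqref{eq:gain} when $M<c_0\ell^\beta/2$. Therefore
\[
\|u\|^2>\gamma^2A^2\asymp n^{-\beta/d}\quad\text{with probability at least }7/8-o(1).
\]
Lemma~\ref{lem:norms} gives the same bound for $\|u\|_n^2$, up to a constant. The matching upper bound is \eqref{eq:bm}.
\end{proof}

\section{Proofs of Section~\ref{sec:rough}}\label{app:rough}

Throughout this section $0<\beta<1$, so $k=0$. The design points are almost surely distinct. By the extension theorem of \citet{mcs}, a vector $(g_i)$ is the restriction of a member of $\Fs$ if and only if
\begin{equation}\label{eq:poly}
g_i-g_j\le|X_i-X_j|^\beta\quad\text{for all }i\ne j .
\end{equation}
We call an ordered pair \emph{tight} if equality holds for the fitted values.

\subsection{Upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Concavity gives $\rho^\beta\le(1-\beta)D^\beta+\beta D^{\beta-1}\rho$ for all $\rho\ge0$. Therefore
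\[
g-(1-\beta)D^\beta\le T_Dg\le g,
\]
and $T_Dg$ is $\beta D^{\beta-1}$-Lipschitz. The weight in \eqref{eq:filter} is a probability density, so $\|v-g\|_\infty\le H^\beta$.

Let $\rho=|x-y|$ and $\Delta_D=T_Dg(x)-T_Dg(y)$. We have $|\Delta_D|\le\beta D^{\beta-1}\rho$ for all $D$, and $|\Delta_D|\le2\rho^\beta$ for $D\le\rho$. Since $\theta+\beta-1=-\theta$,
\[
|v(x)-v(y)|\le\theta H^{-\theta}\Big(\int_0^\rho2\rho^\beta D^{\theta-1}dD+\int_\rho^\infty\beta\rho D^{-\theta-1}dD\Big)\le3H^{-\theta}\rho^s .
\]
Suppose now that $g(x)-g(y)=\rho^\beta$. Then also $\Delta_D\ge\rho^\beta-(1-\beta)D^\beta$. For $\rho\le H$,
\begin{align*}
v(x)-v(y)&\ge\theta H^{-\theta}\Big(\int_0^\rho\big(\rho^\beta-(1-\beta)D^\beta\big)D^{\theta-1}dD-\int_\rho^\infty\beta\rho D^{-\theta-1}dD\Big)\\
&=H^{-\theta}\rho^s\Big(1-\frac{(1-\beta)\theta}{s}-\beta\Big)=c_\beta H^{-\theta}\rho^s .
\end{align*}
For $\rho>H$, integrating the same lower bound on $\Delta_D$ over $(0,H]$ gives
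\[
v(x)-v(y)\ge\rho^\beta-(1-\beta)\frac{\theta}{s}H^\beta .
\]
It remains to note that $(1-\beta)\theta/s=1-\beta-c_\beta\le1-c_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a dyadic $H\ge\ell$. We first replace $f$ by a nearby function whose increments are at most $m(\rho)$. Choose a constant $K\ge1$ with $\beta K^{\beta-1}\le c_\beta$, and put
\[
\omega(\rho)=(\rho+KH)^\beta-(KH)^\beta,\qquad f_\star(x)=\min_{y\in\Omega}\{f(y)+\omega(|x-y|)\}.
\]
The function $\omega$ is increasing and subadditive, so $|f_\star(x)-f_\star(y)|\le\omega(|x-y|)$. Since $\omega(\rho)\ge\rho^\beta-(KH)^\beta$, we have $\|f_\star-f\|_\infty\le(KH)^\beta$. For $\rho\le H$,
\[
\omega(\rho)\le c_\beta H^{\beta-1}\rho\le c_\beta H^{-\theta}\rho^s=m(\rho).
\]
For $\rho>H$, concavity gives $\omega(\rho)\le\omega(H)+\rho^\beta-H^\beta\le m(\rho)$. As $m(\rho)\le H^{-\theta}\rho^s$ for all $\rho$, we also have $[f_\star]_s\le H^{-\theta}$.

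Let $u=\fh-f$, $e=\mathsf M_H\fh-f_\star$ and $b=(1+K^\beta)H^\beta$. By Lemma~\ref{lem:filter},
\[
\|e-u\|_\infty\le b,\qquad[e]_s\le4H^{-\theta},\qquad e(X_i)-e(X_j)\ge0\ \text{ for every tight pair }(i,j).
\]
There are finitely many constraints in \eqref{eq:poly}, so the values of $\fh-te$ satisfy all of them for small $t>0$. Optimality of $\fh$ gives $\ip{Y-\fh}{e}\ge0$, that is, $\ip{u}{e}\le\ip{\xi}{e}$.

Since $1/2<s<1$, Lemma~\ref{lem:chain} applies in every dimension, and
\[
\|u\|_n^2-b\|u\|_n\le\ip{u}{e}\le\ip{\xi}{e}\le Z(\|u\|_n+b)+4H^{-\theta}W .
\]
Hence
\[
\E\|u\|_n^2\lesssim H^{2\beta}+\frac1{nH^d}+H^{-\theta}\,\E W .
\]
If $d=1$, the last term is $O(H^\beta(nH)^{-1/2})$, which is dominated by the sum of the other two. Take $H\asymp n^{-1/(2\beta+1)}$.

If $d\ge2$, the last term is $O(H^{-\theta}\ell^s)$. Take $H\asymp\ell^{s/(2\beta+\theta)}=\ell^{(1+\beta)/(1+3\beta)}$, which balances it against $H^{2\beta}$. Because $d\ge1+\beta$, this choice satisfies $H\gtrsim n^{-1/(2\beta+d)}$, so the middle term is $O(H^{2\beta})$ as well.
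\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The proof has three parts. We bound the effect of a signal on the optimal value from below, construct a coupling, and use it to bound the same effect from above.

\medskip\noindent\textbf{Part 1: an accurate estimator increases the optimal value.}
Fix a dyadic $H$ and split the $x_1$-axis into intervals of length $H$. Let $U(x)\in[-1/2,1/2]$ be the affine coordinate of $x_1$ in its interval, with orientations alternating so that $U$ is continuous. Put $a=H^\beta/2$ and $f=aU$. Then
\[
|f(x)-f(y)|\le a\min\{1,|x-y|/H\}\le\tfrac12|x-y|^\beta,\qquad\|f\|^2=a^2/12 .
\]
For a design $X$ and a label vector $Y$, define
\[
V(X,Y)=\max_{g\in\Fs}\Big(\ip{Y}{g}-\tfrac12\|g\|_n^2\Big),\qquad\Phi(t)=\E V(X,tf(X)+\xi).
\]
Since $\Fs=-\Fs$, the function $\Phi$ is even. The map $Y\mapsto V(X,Y)$ is convex and differentiable, and its gradient is the fitted vector divided by $n$. Let $\fh_t$ be the estimator under the target $tf$, and let $R=\sup_{0\le t\le1}\E\|\fh_t-tf\|_n^2$. By Cauchy--Schwarz,
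\begin{equation}\label{eq:low}
\Phi(1)-\Phi(0)=\int_0^1\E\ip{f}{\fh_t}\,dt\ge\frac{a^2}{24}-a\sqrt{R/12}.
\end{equation}

\medskip\noindent\textbf{Part 2: creating the signal by moving the design.}
A uniform point $X$ is determined by $U=U(X)$ and an independent variable $L$, which records its interval and its other coordinates. Under the targets $f$ and $-f$, the label has the same law, namely that of $aU+\xi$. Given the label $y$, the variable $L$ keeps its law and is independent of $U$. The conditional density of $U$ is $p_y(u)$ under $f$ and $p_y(-u)$ under $-f$, where
\[
p_y(u)\propto\exp(ayu-a^2u^2/2),\qquad|u|\le1/2 .
\]
Let $q_y$ be the increasing map that sends the uniform law on $[-1/2,1/2]$ to $p_y$.

Independently for each $i$, draw a uniform point $X_i^0$ with coordinates $(L_i,U_i^0)$, and an independent label $Y_i=aU_i'+\xi_i$, where $U_i'$ is a fresh uniform variable on $[-1/2,1/2]$. Let $X_i^\pm$ have coordinates $(L_i,U_i^\pm)$, where
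\[
U_i^+=q_{Y_i}(U_i^0),\qquad U_i^-=-q_{Y_i}(-U_i^0).
\]
Then $(X^\pm,Y)$ has exactly the law of a sample with target $\pm f$.

Put $\epsilon=a(1+|y|)$. When $\epsilon$ is below a small constant, $p_y(u)=1+ayu+O(\epsilon^2)$ uniformly in $u$. Integrating and inverting,
\[
q_y(w)=w+\tfrac12ay\,(\tfrac14-w^2)+O(\epsilon^2).
\]
With $\epsilon_i=a(1+|Y_i|)$, the displacements $\delta_i^\pm=X_i^\pm-X_i^0$ therefore satisfy
\begin{equation}\label{eq:disp}
|\delta_i^\pm|\lesssim H\epsilon_i,\qquad|\delta_i^++\delta_i^-|\lesssim H\epsilon_i^2 .
\end{equation}
For larger $\epsilon_i$ these bounds hold trivially, because $|\delta_i^\pm|\le H$.

We also need to compare $(X^0,Y)$ with pure noise. We have $|U_i'|\le1/2<\E|\xi_i|$. So $U_i'$ is dominated in the convex order by the symmetric two-point law on $\pm\E|\xi_i|$, and hence by a standard Gaussian. For $\lambda\ge1$, the inclusion $\Fs/\lambda\subset\Fs$ gives $V(X,\lambda Y)\le\lambda^2V(X,Y)$. By convexity in the labels,
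\begin{equation}\label{eq:cx}
\E V(X^0,Y)\le\E V\big(X^0,\sqrt{1+a^2}\,\xi\big)\le(1+a^2)\Phi(0).
\end{equation}

\medskip\noindent\textbf{Part 3: the displacement has a second-order cost.}
For weights $\pi_{ij}\ge0$, $i\ne j$, put $(\operatorname{div}\pi)_i=\sum_j(\pi_{ij}-\pi_{ji})$. Lagrange duality for the constraints \eqref{eq:poly} gives
\begin{equation}\label{eq:dual}
nV(X,Y)=\min_{\pi\ge0}\Big\{\tfrac12\sum_i\big(Y_i-(\operatorname{div}\pi)_i\big)^2+\sum_{i\ne j}\pi_{ij}|X_i-X_j|^\beta\Big\}.
\end{equation}
Let $\pi$ be optimal for $(X^0,Y)$, and let $(g_i)$ be the fitted values for these data. Then $\operatorname{div}\pi=Y-g$, and $\pi$ is supported on tight pairs.

Two pairs $(j,i)$ and $(i,j')$ cannot both be tight, since then
\[
g_j-g_{j'}=|X_j^0-X_i^0|^\beta+|X_i^0-X_{j'}^0|^\beta>|X_j^0-X_{j'}^0|^\beta .
\]
So no index both sends and receives mass. The $g_i$ have mean $\overline Y=n^{-1}\sum_iY_i$ and oscillation at most $\sqrt d$. Consequently,
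\begin{equation}\label{eq:mass}
\sum_j(\pi_{ij}+\pi_{ji})=|Y_i-g_i|\le|Y_i|+|\overline Y|+\sqrt d .
\end{equation}

For $z\ne0$ and any vector $p$, concavity of $t\mapsto t^{\beta/2}$ gives
\[
|z+p|^\beta\le|z|^\beta+\tfrac\beta2|z|^{\beta-2}\big(2z\cdot p+|p|^2\big).
\]
Apply this with $z=X_i^0-X_j^0$ and $p=\delta_i^\pm-\delta_j^\pm$, add the two inequalities, and use \eqref{eq:disp}:
\[
|X_i^+-X_j^+|^\beta+|X_i^--X_j^-|^\beta-2|z|^\beta\le C(\epsilon_i^2+\epsilon_j^2)\big(H|z|^{\beta-1}+H^2|z|^{\beta-2}\big).
\]
Let $r_i=\min_{j\ne i}|X_i^0-X_j^0|$, so that $|z|\ge\max\{r_i,r_j\}$. Using the same $\pi$ in \eqref{eq:dual} for both displaced designs, and then \eqref{eq:mass},
\begin{multline*}
V(X^+,Y)+V(X^-,Y)-2V(X^0,Y)\\
\le\frac Cn\sum_i\big(|Y_i|+|\overline Y|+\sqrt d\big)\,\epsilon_i^2\big(Hr_i^{\beta-1}+H^2r_i^{\beta-2}\big).
\end{multline*}
The $r_i$ are independent of $Y$, and $\mathbb P(r_i\le t)\lesssim nt^d$. Hence $\E r_i^{-q}\lesssim\ell^{-q}$ for $q\in\{1-\beta,2-\beta\}$, since both values lie in $(0,d)$. Take expectations, and use \eqref{eq:cx}, \eqref{eq:null} and $\Phi(-1)=\Phi(1)$:
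\[
\Phi(1)-\Phi(0)\le Ca^2\big(\ell^\beta+H\ell^{\beta-1}+H^2\ell^{\beta-2}\big).
\]

Let $H$ be the largest dyadic length not exceeding $c\,\ell^{1-\beta/2}$. The bracket is then at most $\ell^\beta+c\,\ell^{\beta/2}+c^2$. For a small constant $c$ and large $n$, we obtain $\Phi(1)-\Phi(0)\le a^2/48$. Comparing with \eqref{eq:low} gives
\[
R\ge a^2/192\asymp\ell^{\beta(2-\beta)}\asymp n^{-\beta(2-\beta)/d}.
\]
Every target $tf$ with $0\le t\le1$ satisfies $[tf]_\beta\le1/2$, so the bound follows. Finally, $\beta(2-\beta)/d<2\beta/(2\beta+d)$ is equivalent to $d>4-2\beta$.
\end{proof}

\end{document}
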